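# Cubic Convergence Time Is Optimal for Analog Model Aggregation with Many Power-Limited Devices at Fixed Aggregate SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the joint model training and analog aggregation problem of Wang, Liang, Dong, Boudreau, and Abou-Zeid, in which $N$ devices with local channel state information (CSI) minimize the accumulated loss of a noisy averaged model under individual long-term power constraints. The known guarantees let the aggregation noise vanish with the target accuracy. We keep the noise level $\sigma\le1$ as a free parameter, and we compare with the exact optimum of the problem, where the devices may send different models and use global CSI. We assume convex Lipschitz losses, box-constrained models of fixed dimension $d\ge2$, equal weights, a fixed power-scaling factor, a smooth noise density, and independent fading bounded away from zero. For $N\ge2$ and $T\ge\sigma^{-4}$ iterations, we prove that the larger of the optimality gap and the power violation has minimax order**

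$$\Big(\frac{\sigma^2}{T}\Big)^{1/3}+\min\Big\{\frac1{\sigma N},\frac1{\sqrt N}\Big\}.$$

**Thus, at fixed $\sigma$, accuracy $\epsilon$ requires $\Omega(1/\epsilon)$ devices, and with sufficiently many devices it takes $\Theta(1/\epsilon^3)$ iterations. The cubic lower bound allows unlimited memory, computation, and coding, and it holds for static channels and linear losses. For $d\ge3$ and convex losses, it also holds when the server adapts the power-scaling factor. The matching algorithm uses at most one batch gradient per device per iteration, needs no channel statistics, and meets every power constraint in expectation at every iteration.**

***Index Terms*—Federated learning, over-the-air computation, long-term constraint, minimax lower bound, convergence time**

## I. Introduction

In federated learning (FL) with analog model aggregation, the wireless channel adds up the local models, and the edge server broadcasts the scaled result as the new global model. One signal therefore serves two purposes. It is the model whose loss is charged, and it is the only means by which a device learns about the data of the others. When transmit power is scarce, the two purposes compete.

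Wang *et al.* [1] formulated the minimization of the accumulated loss of this system under individual long-term power constraints. Their algorithm OMUAA has convergence times $\mathcal O(1/\epsilon^2)$ for the loss and $\mathcal O(1/\epsilon^3)$ for the power. Its variant OMUAA-DR lowers the latter to $\mathcal O(1/\epsilon)$. None of these bounds grows with the number of devices, which suggests that the cubic time can always be designed away.

However, these guarantees set the power-scaling factor to $\lambda=\epsilon^2$, so the noise in the global model vanishes with $\epsilon$. They also contain the accumulated variation of the optimal model, and for OMUAA-DR that of the constraints. Under independent and identically distributed (i.i.d.) fading, each variation grows linearly in time unless it is zero. This leaves open how fast the problem can be solved at a given noise level, and whether local CSI is enough to solve it.

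We answer both questions under the assumptions of Section III. These are convex Lipschitz losses in fixed dimension $d\ge2$, equal weights, independent fading bounded away from zero, and smooth noise of level $\sigma\le1$. The benchmark is the exact optimum of the problem in [1]. Our contributions are as follows:

- We prove that, with $N\ge1/\epsilon$ devices, every algorithm needs $\Omega(\sigma^2/\epsilon^3)$ iterations in the worst case to bring both the optimality gap and the power violation below $\epsilon$. The hard instances have static channels, exactly known linear local losses, and two budget levels. At fixed $\sigma$ and for $d\ge3$, adding one convex term to the losses extends the cubic bound to adaptive power-scaling factors.
- We prove that local CSI causes a worst-case error of order $\min\{1/(\sigma N),1/\sqrt N\}$ for every $N\ge2$, however long the algorithm runs.
- We give an algorithm, termed Water-filling with Intermittent Signaling (WIS), that matches both bounds up to an additive $\mathcal O(1/\sqrt T)$ and has no variation term. Hence, with sufficiently many devices, convergence time $\mathcal O(1/\epsilon^2)$ for both metrics is possible if and only if $\sigma=\mathcal O(\sqrt\epsilon)$.

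Section II reviews earlier work, and Section III states the model. Section IV proves the lower bounds. Section V presents WIS and its analysis. Section VI combines the results, and Section VII concludes.

## II. Related Work

### A. FL with Analog Aggregation

Computation over multiple access channels [2] was applied to FL in [3], [4]. The closest work to ours is [1]. Its extension to delayed information and hard constraint violation [5] also has dynamic bounds that require sublinear system variation. For smooth strongly convex losses, [6] showed that model transmission keeps the noiseless rate if the signal-to-noise ratio (SNR) grows quadratically in time. These are all achievability results.

Lower bounds for optimization over a Gaussian channel were obtained in [7]. There, the channel carries gradients and only the final output is evaluated. The rate remains $1/\sqrt T$, with a factor depending on the dimension and the SNR. In our setting the transmitted signal is itself charged, and the exponent changes.

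### B. Optimization with Long-Term Constraints

A centralized learner with stochastic constraints attains error $\mathcal O(1/\sqrt T)$ in both metrics against a fixed decision [8]. For centralized opportunistic scheduling, [9] proved an $\Omega(\log T/T)$ converse caused by unknown channel statistics. Our cubic bound has a different cause, since it holds for known static channels.

### C. Sources of Our Techniques

The conflict between acting and signaling goes back to Witsenhausen [10], and the rate $T^{-1/3}$ is familiar from learning with costly observations [11]. Here the cost of information is not part of the problem statement, so we derive it from the power constraints for arbitrary feedback codes. Lemma 1 is a simple form of the chain rule for Hellinger distance [12].

Replacing an average of many independent decisions by its mean is an established idea in aggregative optimization [13]. The planning step of WIS is the primal-dual method of [14] with the communication sliding of [15]. We include its proof because our exchanged averages are noisy.

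## III. System Model and Problem Formulation

### A. Learning Objective and Analog Aggregation

We use the system of [1] with $N\ge2$ equally weighted devices and a fixed power-scaling factor $\lambda$. At iteration $t$, device $n$ chooses a local model $\mathbf x_t^n\in\mathcal X=[-1,1]^d$, where $d\ge2$, and transmits it by channel inversion. The server broadcasts

$$\hat{\mathbf x}_t=\bar{\mathbf x}_t+\sigma\mathbf z_t,\qquad \bar{\mathbf x}_t=\frac1N\sum_{n=1}^N\mathbf x_t^n, \tag{1}$$

where $\sigma\mathbf z_t$ is the receiver noise multiplied by $\lambda$, and $0<\sigma\le1$. Thus $\sigma^{-2}$ measures the SNR of the aggregate. A bar over a vector always denotes the average over the devices.

Let $h_t^{n,i}$ be the channel gains of device $n$, and let $\bar P^n$ be its power budget. Its transmit power, as a fraction of the budget, is

$$p_t^n=\sum_{i=1}^d a_{t,i}^n(x_{t,i}^n)^2,\qquad a_{t,i}^n=\frac1{N^2\lambda^2|h_t^{n,i}|^2\bar P^n}. \tag{2}$$

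We call $\mathbf a_t^n$ the local CSI. The batches, channels, and noise are mutually independent and satisfy the following.

**Assumption 1.** The batch losses $f_t^n$ are convex and differentiable, with $\|\nabla f_t^n\|\le1$ on $\mathbb R^d$. They are i.i.d. over $t$, with mean $f^n$.

**Assumption 2.** The vectors $\mathbf a_t^n\in(0,A]^d$ are i.i.d. over $t$ and independent across $n$, where $A\ge16$ is a constant. Their distributions may differ across devices.

**Assumption 3.** The vectors $\mathbf z_t$ are i.i.d. with finite second moment and a known density $\varphi(\mathbf z)=\varphi(-\mathbf z)$. For some constant $J$,

$$1-\int\sqrt{\varphi(\mathbf z)\varphi(\mathbf z-\mathbf v)}\,d\mathbf z\le J\|\mathbf v\|^2,\quad\forall\mathbf v. \tag{3}$$

Standard Gaussian noise satisfies (3) with $J=1/8$. Independent entries with density $\cos^2(\pi z/2)$ on $[-1,1]$ satisfy it with $J=\pi^2/8$, and they are bounded as required in [1]. Below, $c$ and $C$ denote positive constants that depend only on $d$, $A$, and $\varphi$. They may change from line to line.

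### B. Problem Formulation

Let $f=\frac1N\sum_nf^n$, and define

$$F^n(\mathbf x)=\mathbb E\{f^n(\mathbf x+\sigma\mathbf z)\},\qquad F=\frac1N\sum_nF^n .$$

Then $\mathbb E\{f(\hat{\mathbf x}_t)\}=\mathbb E\{F(\bar{\mathbf x}_t)\}$ is the loss of the global model on a fresh batch. Problem **P1** of [1], with the loss measured in this way, has optimal value

$$f^\star=\inf\big\{\mathbb E\{F(\bar{\mathbf x})\}:\ \mathbb E\{p^n\}\le1,\ \forall n\big\}. \tag{4}$$

The infimum is over maps $\mathbf x^n=\mathbf x^n(\mathbf a^1,\dots,\mathbf a^N)\in\mathcal X$. By convexity, time variation and randomization cannot lower this value.

In an *algorithm*, $\mathbf x_t^n$ is any measurable function of the data of device $n$, its CSI up to iteration $t$, the past broadcasts, and a shared random seed. In the lower bounds, device $n$ may also know $f^n$ and its own channel distribution. The performance metrics are

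$$\mathrm{Gap}(T)=\frac1T\sum_{t=1}^T\mathbb E\{f(\hat{\mathbf x}_t)\}-f^\star,\qquad \mathrm{Vio}(T)=\max_n\Big[\frac1T\sum_{t=1}^T\mathbb E\{p_t^n\}-1\Big]_+ .$$

The minimax error $\mathcal E(T,N,\sigma)$ is the infimum over algorithms of the supremum, over losses and channel distributions, of $\max\{\mathrm{Gap}(T),\mathrm{Vio}(T)\}$. We also write

$$\Psi=\min\Big\{\frac1{\sigma N},\frac1{\sqrt N}\Big\}\ge\frac1N .$$

**Remark 1.** The benchmark (4) includes the noise, as **P1** does, and it is within $C\sigma$ of the noiseless optimum. The analysis in [1] represents the optimum by a single model that is feasible for all devices. Since **P1** lets the devices send different models, (4) can be strictly smaller than the best loss of such a common model at the same noise level. Our upper bound applies to both benchmarks. Our lower bounds concern (4) only.

## IV. Lower Bounds for All Algorithms

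### A. The Cost of Signaling

In our hard instances, weak devices hold the data that determine the best value of the second model entry. Only the strong devices can afford to move that entry. The weak devices need their entire budget for the first entry, so any message they send increases the loss.

We first bound how well two feedback systems can be told apart. We write $\mathrm{TV}$ for total variation distance.

**Lemma 1.** Let $\mathbb P$ be the joint law of a seed and of $\mathbf o_t=\boldsymbol\mu_t+\sigma\mathbf z_t$, $t\le T$, where $\boldsymbol\mu_t$ is a function of the seed and $\mathbf o_1,\dots,\mathbf o_{t-1}$. Let $\mathbb Q$ be the law obtained with other such functions $\boldsymbol\mu_t'$. Then

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac14+\frac{32J}{\sigma^2}\sum_{t=1}^T\mathbb E_{\mathbb P}\{\|\boldsymbol\mu_t-\boldsymbol\mu_t'\|^2\}. \tag{5}$$

*Proof:* Let $b_t=J\|\boldsymbol\mu_t-\boldsymbol\mu'_t\|^2/\sigma^2$, which is determined before iteration $t$. Let $\mathbb Q'$ use $\boldsymbol\mu_t'$ while $b_1+\dots+b_t\le1/32$, and $\boldsymbol\mu_t$ afterwards. Set $b'_t=b_t$ in the first case and $b_t'=0$ in the second. Then $R_t=1/32-\sum_{j<t}b_j'$ is nonnegative on every path.

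The affinity of two laws is the integral of the geometric mean of their densities. Given any history before $t$, the remaining laws under $\mathbb P$ and $\mathbb Q'$ have affinity at least $1-R_t$. This follows by backward induction from (3), since $R_{t+1}$ is determined by that history and $(1-b_t')(1-R_{t+1})\ge1-R_t$. Hence $\mathrm{TV}(\mathbb P,\mathbb Q')\le\sqrt{2R_1}=1/4$.

The laws $\mathbb Q$ and $\mathbb Q'$ agree on the event $\mathcal G=\{\sum_tb_t\le1/32\}$. Every event $\mathcal B$ therefore satisfies $\mathbb P(\mathcal B)\le\mathbb Q(\mathcal B)+1/4+\mathbb P(\mathcal G^c)$. Markov's inequality gives (5). ■

The next lemma prices any deviation of a weak device from the first unit vector $\mathbf e_1$. It allows the power-scaling factor to be $\ell\lambda$. In that case, the noise in (1) is multiplied by $\ell$ and the power in (2) is divided by $\ell^2$.

**Lemma 2.** For $\mathbf x\in\mathcal X$ and $\ell>0$, let $\mathbf q=\mathbf x/\ell$ and

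$$\Lambda(\mathbf x,\ell)=(1-x_1)+\frac{\ell-1}2+\frac{\|\mathbf q\|^2-1}4 .$$

For any $0\le\gamma\le1/2$, we have

$$\Lambda\ge\frac18\|\mathbf q-\mathbf e_1\|^2,\qquad \gamma|x_2|\le\frac\Lambda2+64\gamma^2. \tag{6}$$

*Proof:* Write $\Lambda=\frac14+\ell(\frac12-q_1)+\frac14q_1^2+\frac14\sum_{i\ge2}q_i^2$. If $q_1\le1/2$, the first three terms sum to at least $(1+q_1^2)/4\ge(q_1-1)^2/8$. If $q_1>1/2$, then $\ell\le1/q_1$, so they sum to at least

$$\frac1{2q_1}-\frac34+\frac{q_1^2}4=\frac{(q_1-1)^2(q_1+2)}{4q_1}\ge\frac{(q_1-1)^2}4 .$$

This proves the first inequality. If $\ell\le4$, the second follows from $\gamma|x_2|\le4\gamma|q_2|\le q_2^2/16+64\gamma^2$. If $\ell>4$, it follows from $\Lambda\ge5/4$. ■

**Theorem 1.** Let $N\ge1/\epsilon$. Suppose an algorithm has $\mathrm{Gap}(T)\le\epsilon$ and $\mathrm{Vio}(T)\le\epsilon$ on every instance with static channels and deterministic losses.

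1. If $\epsilon\le2^{-20}$, then $T\ge c\,\sigma^2/\epsilon^3$. This holds even if the guarantee is required only for linear losses.
2. Let $d\ge3$, and allow the server to choose $\lambda_t=\ell_t\lambda$ from the seed and the past broadcasts, with $\ell_t>0$ and $\mathbb E\{\ell_t\}<\infty$. There is $c_\sigma>0$, depending only on $\sigma$ and $\varphi$, such that $\epsilon\le c_\sigma$ implies $T\ge c_\sigma/\epsilon^3$.

*Proof:* We prove both parts together. In part 1, set $\ell_t=1$ and $\beta=1/2$. In part 2, set $\beta=(2+1/(\sigma\mathbb E|z_3|))^{-1}$. Let $\delta=\epsilon/\beta\ge2\epsilon$, and assume $\delta\le2^{-19}$.

*1) Instances:* Let $M$ be the largest odd integer not exceeding $1/(64\delta)$. Then $M\ge1/(128\delta)$ and $N\ge2M$. Form $M$ groups of $\lfloor N/(2M)\rfloor$ weak devices each, and call the other devices strong. Let $\gamma$ be the fraction of all devices in one group, and let $\omega=M\gamma$. We have

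$$\frac14\le\omega\le\frac12,\qquad16\delta\le\gamma\le64\delta. \tag{7}$$

All channel gains equal one. The budgets are chosen so that $a_{t,i}^n=1$ for weak devices and $a_{t,i}^n=1/d$ for strong devices.

An instance is indexed by $\boldsymbol\theta\in\{\pm1\}^M$ with $s=\sum_j\theta_j\in\{\pm1\}$. Devices in group $j$ have loss $\beta(-x_1-\theta_jx_2+r(\mathbf x))$, and strong devices have loss $\beta(-x_1+r(\mathbf x))$. Here $r=0$ in part 1, and in part 2

$$r(\mathbf x)=\sqrt{\epsilon^2+\Big(\frac{\omega x_3}{2\sigma\mathbb E|z_3|}\Big)^2}.$$

The choice of $\beta$ ensures Assumption 1. The global loss is $\beta(-x_1-s\gamma x_2+r(\mathbf x))$.

*2) Consequences of a small gap:* It is feasible in (4) for the weak devices to send $\mathbf e_1$ and the strong devices to send $\mathbf e_1+s\mathbf e_2$. Therefore

$$f^\star/\beta\le-1-(1-\omega)\gamma+\mathbb E\{r(\sigma\mathbf z)\}. \tag{8}$$

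We also have

$$\mathbb E\{r(\hat{\mathbf x}_t)\}-\mathbb E\{r(\sigma\mathbf z)\}\ge\frac\omega2\mathbb E\{\ell_t-1\}-\epsilon. \tag{9}$$

This is trivial in part 1. In part 2, symmetry of the noise gives $\mathbb E\{r(\hat{\mathbf x}_t)\}\ge\omega\mathbb E\{\ell_t\}/2$, while $\mathbb E\{r(\sigma\mathbf z)\}\le\omega/2+\epsilon$.

Let $\mathbb A_{\boldsymbol\theta}$ denote expectation in instance $\boldsymbol\theta$, averaged over $t\le T$ and over the weak devices. Let $Z\in[-1,1]$ be the average of $x_{t,2}^n$ over $t\le T$ and over the strong devices. Then

$$\begin{aligned}\delta&\overset{(a)}\ge\omega\,\mathbb A_{\boldsymbol\theta}\Big\{\Lambda(\mathbf x_t^n,\ell_t)-\frac{p_t^n-1}4-\gamma|x_{t,2}^n|\Big\}-\epsilon+(1-\omega)\gamma(1-s\mathbb E_{\boldsymbol\theta}Z)\\&\overset{(b)}\ge\frac\omega2\mathbb A_{\boldsymbol\theta}\{\Lambda\}+(1-\omega)\gamma(1-s\mathbb E_{\boldsymbol\theta}Z)-\frac{9\epsilon}8-32\gamma^2,\end{aligned}$$

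where (a) uses $\mathrm{Gap}(T)\le\epsilon$, (8), (9), and $x_{t,1}^n\le1$ for the strong devices, and (b) uses $\mathrm{Vio}(T)\le\epsilon$, (6), and $\omega\le1/2$.

By (7) and $\delta\le2^{-19}$, we have $9\epsilon/8+32\gamma^2\le\delta$. The other two terms are nonnegative, so each is at most $2\delta$. With (6) and (7), this gives

$$\mathbb A_{\boldsymbol\theta}\{\|\mathbf x_t^n/\ell_t-\mathbf e_1\|^2\}\le128\delta,\qquad s\,\mathbb E_{\boldsymbol\theta}Z\ge\frac34. \tag{10}$$

*3) A pivotal group that spends little on signaling:* Let $D_j(\boldsymbol\theta)$ be the first average in (10), taken over group $j$ only. Thus $\sum_jD_j(\boldsymbol\theta)\le128\delta M$.

Draw $\boldsymbol\theta$ uniformly subject to $s=1$, draw $j$ uniformly among its $(M+1)/2$ positive entries, and obtain $\boldsymbol\theta'$ by flipping entry $j$. Then $\boldsymbol\theta'$ is uniform subject to $s=-1$, and $j$ is uniform among its $(M+1)/2$ negative entries. Hence some outcome satisfies

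$$D_j(\boldsymbol\theta)+D_j(\boldsymbol\theta')\le512\delta. \tag{11}$$

Fix this outcome. Let $\mathbb P_{\boldsymbol\theta}$ and $\mathbb P_{\boldsymbol\theta'}$ be the laws of the seed and the sequence $\hat{\mathbf x}_t/\ell_t$. The strong devices have the same data in both instances, so $Z$ is the same function of these variables. By (10), $\mathrm{TV}(\mathbb P_{\boldsymbol\theta},\mathbb P_{\boldsymbol\theta'})\ge3/4$.

Let $\mathbb Q$ be the law when the models of group $j$ are replaced by $\ell_t\mathbf e_1$ and all other devices follow the algorithm. This law is the same for $\boldsymbol\theta$ and $\boldsymbol\theta'$. The replacement shifts the conditional mean of $\hat{\mathbf x}_t/\ell_t$ by $\gamma$ times the group average of $\mathbf e_1-\mathbf x_t^n/\ell_t$. The triangle inequality through $\mathbb Q$, Lemma 1, Jensen's inequality, and (11) give

$$\frac34\le\frac12+\frac{32J}{\sigma^2}\,\gamma^2T\cdot512\delta .$$

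Since $\gamma\le64\delta$, we obtain $T\ge c\sigma^2/\delta^3=c\beta^3\sigma^2/\epsilon^3$. ■

**Remark 2.** Optimizing the power-scaling factor in the benchmark can only lower $f^\star$. Part 2 therefore also holds against the optimized benchmark, so the cubic time does not result from a poor choice of $\lambda$.

### B. The Cost of Local CSI

With global CSI, devices on good channels can compensate exactly for devices on bad channels. With local CSI, they can do so only on average.

**Theorem 2.** For every $N\ge2$ and $\sigma\le1$, there is an instance on which, for every algorithm and every $T$, $\mathrm{Vio}(T)\le1/20$ implies $\mathrm{Gap}(T)\ge c\Psi$.

*Proof:* Let every loss be $\sqrt{\sigma^2+(x_1-1/3)^2}$. Then $F(\mathbf x)=\sigma G((x_1-1/3)/\sigma)$, where $G(v)=\mathbb E\sqrt{1+(v+z_1)^2}$. The function $G$ is even and has a positive continuous second derivative. Hence

$$F(\mathbf x)-\sigma G(0)\ge c\min\{(x_1-1/3)^2/\sigma,\ |x_1-1/3|\}. \tag{12}$$

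Let all entries of $\mathbf a_t^n$ equal $a_t^n=\frac{36}7(2-\xi_t^n)\le16$, where the $\xi_t^n$ are independent uniform signs.

With global CSI, set $B=\frac1N\sum_n1/a^n$ and $\mathbf x^n=\mathbf e_1/(3Ba^n)$. Then $\mathbf x^n\in\mathcal X$ and $\bar{\mathbf x}=\mathbf e_1/3$. By symmetry, each device has expected power $\mathbb E\{1/B\}/9$. Since $B$ is the average of its two-device versions, Jensen's inequality bounds $\mathbb E\{1/B\}$ by its value for $N=2$, which is $\frac{36}7\cdot\frac74=9$. The policy is thus feasible, and $f^\star=\sigma G(0)$.

Now consider any algorithm at iteration $t$, and condition on the seed and the past. We can write $x_{t,1}^n=\mu_n+\xi_t^n\eta_n$. Let $\bar\mu$ be the average of the $\mu_n$, and let $\mu$ and $\eta$ be the root mean squares of the $\mu_n$ and the $\eta_n$. The conditional second moment of $\bar x_{t,1}-1/3$ is

$$\chi_t^2=(\bar\mu-1/3)^2+\eta^2/N .$$

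Its conditional fourth moment is at most $3\chi_t^4$. By the Paley–Zygmund inequality, $|\bar x_{t,1}-1/3|\ge\chi_t/2$ with conditional probability at least $3/16$. By (12), the conditional gap is at least $c\Psi$ whenever $\chi_t>1/(300\sqrt N)$. It is always nonnegative.

If instead $\chi_t\le1/(300\sqrt N)$, then $\eta\le1/300$ and $\mu\ge1/3-1/300$. The conditional power, averaged over the devices, is then at least

$$\frac{36}{7N}\sum_n(2\mu_n^2+2\eta_n^2-2\mu_n\eta_n)\ge\frac{72}7\mu(\mu-\eta)\ge\frac{11}{10}.$$

When $\mathrm{Vio}(T)\le1/20$, this case has time-averaged probability at most $21/22$. The first case has the remaining probability, which proves the claim. ■

## V. Water-Filling with Intermittent Signaling (WIS)

WIS rests on two observations. First, up to an error $C\Psi$, the loss depends on a device only through the mean of its local model over the fading. Second, these means can be optimized with few noisy averages if the devices take many local gradient steps between them.

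### A. WIS Algorithm

For $S=4,8,16,\dots$, epoch $S$ consists of iterations $S+1,\dots,2S$. During each epoch, the devices transmit according to the plan from the previous epoch while they compute a new one.

*1) Water-filling:* At the start of epoch $S$, device $n$ uses its past CSI to form the compact convex set

$$\mathcal C_S^n=\Big\{\frac1S\sum_{t=1}^S\mathbf v_t:\ \mathbf v_t\in\mathcal X,\ \frac1S\sum_{t=1}^S\sum_ia_{t,i}^nv_{t,i}^2\le1\Big\}.$$

Given a target $\mathbf m\in\mathcal C_S^n$, define

$$\pi_i(\mathbf a)=\operatorname{sgn}(m_i)\min\{1,\zeta_i/a_i\}, \tag{13}$$

where $\zeta_i\in[0,A]$ is the smallest level with $\frac1S\sum_{t\le S}\pi_i(\mathbf a_t^n)=m_i$. To *deploy* $\mathbf m$ at a later iteration $t$, the device transmits

$$\mathbf x_t^n=\frac{\boldsymbol\pi(\mathbf a_t^n)}{1+4dA/\sqrt S}. \tag{14}$$

*2) Signaling:* To *signal* vectors $\mathbf v^n\in3\mathcal X$, the devices transmit $\mathbf x_t^n=\mathbf v^n/(3\sqrt{dA})$ for one iteration. These models lie in $\mathcal X$ and have $p_t^n\le1$. After rescaling the broadcast, every device knows $\bar{\mathbf v}+\boldsymbol\xi$, where $\boldsymbol\xi$ is fresh zero-mean noise with $\mathbb E\|\boldsymbol\xi\|^2\le C\sigma^2$.

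*3) Planning:* Epoch $S$ uses the parameters

$$\epsilon_S=\frac1{\sqrt S}+\Big(\frac{\sigma^2}S\Big)^{1/3},\quad H=\Big\lceil\frac1{\epsilon_S}\Big\rceil,\quad K=\Big\lfloor\frac S{H+2}\Big\rfloor,\quad\tau=\frac1{3+\sigma\sqrt K}.$$

Since $H+2\le\min\{S,7/\epsilon_S\}$, we have

$$S\epsilon_S/14\le K\le S\epsilon_S. \tag{15}$$

The epoch contains $K$ frames of $H+2$ iterations. Device $n$ keeps vectors $\mathbf m_k^n,\mathbf y_k^n,\mathbf u_k^n,\mathbf w_k^n$, all zero for $k\le0$. Let $\mathcal Y$ be the Euclidean unit ball, and let $[\cdot]_{\mathcal Y}$ denote projection onto it, and similarly for other sets.

In frame $k$, the devices first signal $2\mathbf m_{k-1}^n-\mathbf m_{k-2}^n$, with noise $\boldsymbol\xi_k$, and set

$$\mathbf y_k^n=\big[\mathbf y_{k-1}^n+\tau(2\bar{\mathbf m}_{k-1}-\bar{\mathbf m}_{k-2}+\boldsymbol\xi_k-\mathbf u_{k-1}^n-\mathbf w_{k-1}^n+\mathbf w_{k-2}^n)\big]_{\mathcal Y}. \tag{16}$$

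They then signal $\mathbf y_k^n$, with noise $\boldsymbol\xi_k'$, and set

$$\mathbf m_k^n=\big[\mathbf m_{k-1}^n-\tau(\bar{\mathbf y}_k+\boldsymbol\xi_k')\big]_{\mathcal C_S^n}. \tag{17}$$

In the other $H$ iterations, device $n$ starts from $\mathbf v_0=\mathbf w_{k-1}^n$ and computes

$$\mathbf v_j=\Big[\frac{\mathbf v_0+H\mathbf v_{j-1}-\tau\mathbf g_j}{H+1}\Big]_{\mathcal X},\qquad\mathbf g_j=\nabla f_t^n(\mathbf v_{j-1}+\sigma\mathbf z')-\mathbf y_k^n. \tag{18}$$

Each step uses the current batch and a fresh locally drawn $\mathbf z'\sim\varphi$. Finally, $\mathbf w_k^n=\mathbf v_H$, and $\mathbf u_k^n$ is the average of $\mathbf v_1,\dots,\mathbf v_H$ with weights proportional to $(1+1/H)^{j-1}$.

**Algorithm 1** WIS: Mobile device $n$'s algorithm

```
In every non-signaling iteration, deploy the previous epoch's
target via (14), or transmit 0 if there is none.
For each epoch S = 4, 8, 16, ..., do the following:
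    Form the set C_S^n from the past local CSI.
    For each frame k = 1, ..., K:
        Signal 2 m_{k-1} - m_{k-2}, and update y_k via (16).
        Signal y_k, and update m_k via (17).
        Take H local steps (18) to obtain u_k and w_k.
    Set the new target to (m_1 + ... + m_K) / K.
```

The server only broadcasts (1). Unlike the update of OMUAA, the projection in (17) is a convex program without a closed form. It is solved once per frame.

### B. Performance Bounds of WIS

Let $F_S^\circ$ be the minimum of $F(\bar{\mathbf m})$ over $\mathbf m^n\in\mathcal C_S^n$, $n=1,\dots,N$. We first reduce (4) to this static problem.

**Lemma 3.** Suppose that at iteration $t>S$ the devices deploy targets $\mathbf m^n\in\mathcal C_S^n$ determined before $t$. Then $\mathbb E\{p_t^n\}\le1$ for all $n$, and

$$\mathbb E\{f(\hat{\mathbf x}_t)\}-f^\star\le\mathbb E\{F(\bar{\mathbf m})-F_S^\circ\}+C\big(S^{-1/2}+\Psi\big). \tag{19}$$

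*Proof:* The value (13) minimizes $a_ix^2-2\zeta_i\operatorname{sgn}(m_i)x$ over $x\in[-1,1]$. Hence $\boldsymbol\pi$ has the least empirical power among all choices with empirical mean $\mathbf m^n$. This power is at most one.

Let $\kappa_i$ be the supremum distance between the empirical and true distribution functions of $a_i^n$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\mathbb P(\kappa_i>x)\le2e^{-2Sx^2}$, so $\mathbb E\kappa_i\le2/\sqrt S$. For every level $\zeta_i$, the functions $\pi_i$ and $a_i\pi_i^2=\min\{a_i,\zeta_i^2/a_i\}$ of $a_i$ have total variation at most $1$ and $2A$. By integration by parts, their true and empirical means differ by at most $\kappa_i$ and $2A\kappa_i$.

The expected power of $\boldsymbol\pi$ is therefore at most $1+4dA/\sqrt S$, and (14) gives $\mathbb E\{p_t^n\}\le1$. Likewise, the conditional mean of $\mathbf x_t^n$ given the past is within expected distance $C/\sqrt S$ of $\mathbf m^n$.

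Given the past, the local models are independent, so $\bar{\mathbf x}_t$ has total variance at most $d/N$. The function $F$ is $1$-Lipschitz. Its gradient is $(\sqrt{8J}/\sigma)$-Lipschitz, because $\|\nabla f\|\le1$ and (3) implies $\|\varphi-\varphi(\cdot-\mathbf v)\|_1\le\sqrt{8J}\|\mathbf v\|$. Thus the fluctuation of $\bar{\mathbf x}_t$ adds at most $\min\{\sqrt{d/N},\sqrt{2J}d/(\sigma N)\}$ to the expected loss, and

$$\mathbb E\{f(\hat{\mathbf x}_t)\}\le\mathbb E\{F(\bar{\mathbf m})\}+C(S^{-1/2}+\Psi).$$

It remains to show $\mathbb E\{F_S^\circ\}\le f^\star+C/\sqrt S$. Take any policy feasible in (4), and let $\boldsymbol\pi_\star^n(\mathbf a)=\mathbb E\{\mathbf x^n\mid\mathbf a^n=\mathbf a\}$, with mean $\mathbf m_\star^n$. By Jensen's inequality, $\boldsymbol\pi_\star^n$ has expected power at most one, and $F(\bar{\mathbf m}_\star)$ is at most the loss of the policy.

Let $\tilde{\mathbf m}^n$ and $\tilde p^n$ be the empirical mean and power of $\boldsymbol\pi_\star^n$ on the first $S$ samples. Then $\tilde{\mathbf m}^n/\max\{1,\tilde p^n\}\in\mathcal C_S^n$. Both quantities are averages of bounded i.i.d. terms, so this point is within expected distance $C/\sqrt S$ of $\mathbf m_\star^n$. Taking the infimum over policies completes the proof. ■

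For the next two lemmas, we condition on the history before epoch $S$. The first shows that the local steps act as one proximal step.

**Lemma 4.** Let $\phi(\mathbf v)=F^n(\mathbf v)-\langle\mathbf y_k^n,\mathbf v\rangle$. There is $\kappa\in[1,2]$, depending only on $H$, such that for every fixed $\mathbf u\in\mathcal X$,

$$\mathbb E\{\phi(\mathbf u_k^n)-\phi(\mathbf u)\}\le\frac1{2\tau}\mathbb E\big\{\kappa\|\mathbf u-\mathbf w_{k-1}^n\|^2-\kappa\|\mathbf u-\mathbf w_k^n\|^2-\|\mathbf u_k^n-\mathbf w_{k-1}^n\|^2\big\}+\frac{8\tau}H. \tag{20}$$

*Proof:* The point $\mathbf v_j$ minimizes $\langle\mathbf g_j,\mathbf v\rangle+\frac1{2\tau}(\|\mathbf v-\mathbf v_0\|^2+H\|\mathbf v-\mathbf v_{j-1}\|^2)$ over $\mathcal X$. By strong convexity,

$$\begin{aligned}2\tau\langle\mathbf g_j,\mathbf v_j-\mathbf u\rangle\le{}&\|\mathbf u-\mathbf v_0\|^2+H\|\mathbf u-\mathbf v_{j-1}\|^2-(H+1)\|\mathbf u-\mathbf v_j\|^2\\&-\|\mathbf v_j-\mathbf v_0\|^2-H\|\mathbf v_j-\mathbf v_{j-1}\|^2.\end{aligned}$$

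The vector $\mathbf g_j$ is an unbiased estimate of $\nabla\phi(\mathbf v_{j-1})$ with norm at most $2$. Since $\phi$ is convex and $2$-Lipschitz,

$$\mathbb E\{\phi(\mathbf v_j)-\phi(\mathbf u)\}\le\mathbb E\{\langle\mathbf g_j,\mathbf v_j-\mathbf u\rangle+4\|\mathbf v_j-\mathbf v_{j-1}\|\}.$$

Combine these two bounds using $4x-Hx^2/(2\tau)\le8\tau/H$. Multiply by $(1+1/H)^{j-1}$ and sum over $j$. With $\varrho=(1+1/H)^H\ge2$, the weights sum to $H(\varrho-1)$, and the squared distances to $\mathbf u$ sum to $H\varrho(\|\mathbf u-\mathbf v_0\|^2-\|\mathbf u-\mathbf v_H\|^2)$. Dividing by $H(\varrho-1)$ and applying Jensen's inequality gives (20) with $\kappa=\varrho/(\varrho-1)$. ■

**Lemma 5.** The targets $\mathbf m^n=\frac1K\sum_k\mathbf m_k^n$ of epoch $S$ satisfy $\mathbb E\{F(\bar{\mathbf m})\}-F_S^\circ\le C\epsilon_S$.

*Proof:* In this proof, a symbol without a device index denotes the $N$-tuple of local vectors. Inner products and squared norms of tuples are averaged over $n$, and a single vector stands for a constant tuple. Define the linear map $\mathbf r(\mathbf m,\mathbf u)^n=\bar{\mathbf m}-\mathbf u^n$ and

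$$\mathcal L(\mathbf m,\mathbf u,\mathbf y)=\frac1N\sum_nF^n(\mathbf u^n)+\langle\mathbf y,\mathbf r(\mathbf m,\mathbf u)\rangle .$$

Since each $F^n$ is $1$-Lipschitz,

$$\max_{\mathbf y\in\mathcal Y^N}\mathcal L(\mathbf m,\mathbf u,\mathbf y)\ge F(\bar{\mathbf m}). \tag{21}$$

Let $\mathbf m_\circ$ attain $F_S^\circ$, and let $\mathbf u_\circ^n=\bar{\mathbf m}_\circ$. With $\mathbf r_k=\mathbf r(\mathbf m_k,\mathbf u_k)$, we have

$$\mathcal L(\mathbf m_k,\mathbf u_k,\mathbf y)-F_S^\circ=\langle\mathbf y-\mathbf y_k,\mathbf r_k\rangle+\langle\bar{\mathbf y}_k,\mathbf m_k-\mathbf m_\circ\rangle+U_k, \tag{22}$$

where $U_k=\frac1N\sum_n[F^n(\mathbf u_k^n)-F^n(\mathbf u_\circ^n)]-\langle\mathbf y_k,\mathbf u_k-\mathbf u_\circ\rangle$. The term $U_k$ does not involve $\mathbf y$, and Lemma 4 bounds its expectation.

Let $\mathbf d_k=\mathbf r(\mathbf m_k-\mathbf m_{k-1},\mathbf u_k-\mathbf w_{k-1})$, so that $\mathbf d_0=\mathbf 0$. The direction in (16) equals $\mathbf r_k-\mathbf d_k+\mathbf d_{k-1}+\boldsymbol\xi_k$. The projections (16) and (17) therefore give, for all $\mathbf y\in\mathcal Y^N$,

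$$\begin{aligned}\langle\mathbf y-\mathbf y_k,\mathbf r_k\rangle\le{}&\frac{\|\mathbf y-\mathbf y_{k-1}\|^2-\|\mathbf y-\mathbf y_k\|^2-\|\mathbf y_k-\mathbf y_{k-1}\|^2}{2\tau}\\&+\langle\mathbf y-\mathbf y_k,\mathbf d_k-\mathbf d_{k-1}-\boldsymbol\xi_k\rangle,\end{aligned} \tag{23}$$

$$\begin{aligned}\langle\bar{\mathbf y}_k,\mathbf m_k-\mathbf m_\circ\rangle\le{}&\frac{\|\mathbf m_\circ-\mathbf m_{k-1}\|^2-\|\mathbf m_\circ-\mathbf m_k\|^2-\|\mathbf m_k-\mathbf m_{k-1}\|^2}{2\tau}\\&-\langle\boldsymbol\xi_k',\mathbf m_k-\mathbf m_\circ\rangle.\end{aligned} \tag{24}$$

Define $V_k=\|\mathbf y_k-\mathbf y_{k-1}\|^2+\|\mathbf m_k-\mathbf m_{k-1}\|^2+\|\mathbf u_k-\mathbf w_{k-1}\|^2$. Summed over $k$, the squared-distance terms in (20), (23), and (24) are at most

$$\frac1{2\tau}\Big(1+3d-\|\mathbf y-\mathbf y_K\|^2-\sum_kV_k\Big). \tag{25}$$

For the terms in $\mathbf d_k$, we have

$$\begin{aligned}\sum_k\langle\mathbf y-\mathbf y_k,\mathbf d_k-\mathbf d_{k-1}\rangle&=\langle\mathbf y-\mathbf y_K,\mathbf d_K\rangle+\sum_k\langle\mathbf y_k-\mathbf y_{k-1},\mathbf d_{k-1}\rangle\\&\overset{(a)}\le\frac1{4\tau}\Big(\|\mathbf y-\mathbf y_K\|^2+\sum_kV_k\Big),\end{aligned} \tag{26}$$

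where (a) uses $\langle\mathbf a,\mathbf b\rangle\le\|\mathbf a\|^2/(4\tau)+\tau\|\mathbf b\|^2$, the bound $\|\mathbf r(\mathbf m,\mathbf u)\|^2\le2\|\mathbf m\|^2+2\|\mathbf u\|^2$, and $8\tau^2\le1$. Similarly, the two noise terms of frame $k$ sum to at most

$$-\langle\mathbf y,\boldsymbol\xi_k\rangle+\langle\mathbf y_{k-1},\boldsymbol\xi_k\rangle-\langle\boldsymbol\xi_k',\mathbf m_{k-1}-\mathbf m_\circ\rangle+\frac{V_k}{4\tau}+\tau(\|\boldsymbol\xi_k\|^2+\|\boldsymbol\xi_k'\|^2). \tag{27}$$

The second and third terms in (27) have mean zero. The first terms sum to at most $\|\sum_k\boldsymbol\xi_k\|$ for every $\mathbf y$, and this norm has mean at most $C\sigma\sqrt K$.

Now average (22) over $k$, maximize over $\mathbf y$, and take expectation. The $V_k$ terms in (25)–(27) cancel. By (21) and convexity of $\mathcal L$ in $(\mathbf m,\mathbf u)$,

$$\begin{aligned}\mathbb E\{F(\bar{\mathbf m})\}-F_S^\circ&\le C\Big(\frac1{\tau K}+\frac\sigma{\sqrt K}+\tau\sigma^2+\frac\tau H\Big)\\&\le C\Big(\frac1K+\frac\sigma{\sqrt K}+\frac1H\Big).\end{aligned}$$

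This is at most $C\epsilon_S$ by (15), $\epsilon_S^2\ge1/S$, and $\epsilon_S^3\ge\sigma^2/S$. ■

**Theorem 3.** Under Assumptions 1–3, WIS satisfies $\mathbb E\{p_t^n\}\le1$ for all $n$ and $t$. For every $T$,

$$\mathrm{Gap}(T)\le C\Big[\Big(\frac{\sigma^2}T\Big)^{1/3}+\frac1{\sqrt T}+\Psi\Big].$$

*Proof:* The power bound follows from Lemma 3 and the definition of signaling.

Since $F$ is $1$-Lipschitz and $f^\star\ge\min_{\mathcal X}F$, any iteration has gap at most $2\sqrt d$. We use this bound for the first eight iterations and for the $2K\le2S\epsilon_S$ signaling iterations of epoch $S$. By Lemmas 3 and 5, every other iteration of epoch $S\ge8$ has expected gap at most $C(\epsilon_{S/2}+\Psi)$. Summing over the powers of two $S<T$ gives

$$\begin{aligned}T\,\mathrm{Gap}(T)&\le C+C\sum_{S<T}\big(S^{1/2}+\sigma^{2/3}S^{2/3}\big)+CT\Psi\\&\le C\big(T^{1/2}+\sigma^{2/3}T^{2/3}+T\Psi\big).\end{aligned}$$

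Dividing by $T$ completes the proof. ■

## VI. Minimax Error and Convergence Time

We now combine the lower and upper bounds.

**Theorem 4.** Under Assumptions 1–3, for all $T\ge1$, $N\ge2$, and $0<\sigma\le1$,

$$c\Big[\Big(\frac{\sigma^2}T\Big)^{1/3}+\Psi\Big]\le\mathcal E(T,N,\sigma)\le C\Big[\Big(\frac{\sigma^2}T\Big)^{1/3}+\Psi+\frac1{\sqrt T}\Big].$$

The two sides have the same order when $T\ge\sigma^{-4}$.

*Proof:* The upper bound is Theorem 3. For the lower bound, let $E$ be the worst-case error of any algorithm. Theorem 2 gives $E\ge c\Psi\ge c/N$. Hence $\epsilon=\max\{E,1/N\}$ satisfies $\epsilon\le CE$ and $N\ge1/\epsilon$.

If $\epsilon\le2^{-20}$, Theorem 1 gives $\epsilon\ge c(\sigma^2/T)^{1/3}$. Otherwise the same inequality holds because $\sigma^2/T\le1$. Finally, $T\ge\sigma^{-4}$ implies $T^{-1/2}\le(\sigma^2/T)^{1/3}$. ■

Define the convergence time $T_\epsilon$ as the least $T_0$ such that some algorithm has $\mathrm{Gap}(T)\le\epsilon$ and $\mathrm{Vio}(T)\le\epsilon$ on all instances, for all $T\ge T_0$. Since WIS does not depend on $T$, Theorems 3 and 4 give the following.

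**Corollary 1.** Under Assumptions 1–3, let $0<\epsilon\le1$. If $\Psi\ge C\epsilon$, then $T_\epsilon=\infty$. If $\Psi\le c\epsilon$, then

$$c\,\frac{\sigma^2}{\epsilon^3}\le T_\epsilon\le C\Big(\frac1{\epsilon^2}+\frac{\sigma^2}{\epsilon^3}\Big).$$

In the latter case, $T_\epsilon=\Theta(\sigma^2/\epsilon^3)$ for $\sigma\ge\sqrt\epsilon$, and $T_\epsilon=\mathcal O(1/\epsilon^2)$ if and only if $\sigma=\mathcal O(\sqrt\epsilon)$.

**Remark 3.** The choice $\lambda=\epsilon^2$ in [1] corresponds to $\sigma=\Theta(\epsilon^2)$. Corollary 1 shows that, with $A$ fixed and sufficiently many devices, the noise level can be raised to order $\sqrt\epsilon$, and no further, while both metrics converge in $\mathcal O(1/\epsilon^2)$ iterations. The variation terms can be removed at the same time. At a fixed noise level, at least one of the two convergence times must be cubic. In particular, the pair of convergence times stated for OMUAA-DR cannot hold at fixed $\sigma$ against the benchmark (4).

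## VII. Conclusions

We have determined the minimax error of joint model training and analog aggregation for $T\ge\sigma^{-4}$, under convex Lipschitz losses, independent fading bounded away from zero, and smooth noise. The error has two sources. Signaling through the model draws on power that the model itself needs, which costs $(\sigma^2/T)^{1/3}$. Local CSI prevents exact compensation among the devices, which costs $\min\{1/(\sigma N),1/\sqrt N\}$. WIS attains both orders with no expected power violation.

We have not shown that the $1/\sqrt T$ term is necessary when $T<\sigma^{-4}$, and we have not optimized the dependence on $d$. Our results also leave open the optimal rates for correlated channels and for the weaker common-model benchmark.

## References

[1] J. Wang, B. Liang, M. Dong, G. Boudreau, and H. Abou-Zeid, "Joint online optimization of model training and analog aggregation for wireless edge learning," *IEEE/ACM Trans. Netw.*, 2024.

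[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[4] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[5] J. Wang *et al.*, "Constrained over-the-air model updating for wireless online federated learning with delayed information," arXiv:2501.05637, 2025.

[6] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[7] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" *IEEE J. Sel. Areas Inf. Theory*, 2022.

[8] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Proc. NIPS*, 2017.

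[9] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," in *Proc. IEEE INFOCOM*, 2020.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[11] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, 2006.

[12] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[13] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," *SIAM J. Optim.*, 2023.

[14] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

[15] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

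[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.
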